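# CHARACTERIZING THE NORMS FOR WHICH FIRMLY NONEXPANSIVE PROX MAPPINGS FORCE CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a lower semicontinuous function on Euclidean space must be convex if its prox mapping is firmly nonexpansive. How much of the Euclidean norm does this need? For a norm on $\mathbb R^n$, the implication holds if and only if every exposed point of the unit ball is a smooth point. In an arbitrary Banach space, a firmly nonexpansive *selection* of the prox mapping forces convexity if and only if the norm is smooth. For smooth norms, plain nonexpansiveness suffices in finite dimensions and in reflexive strictly convex spaces, but not in every space isomorphic to a Hilbert space. The results extend to general convex kernels, and a finite-dimensional local version yields variational convexity under prox-regularity.

**Keywords:** *prox mappings, firm nonexpansiveness, smooth norms, exposed points, accretive mappings, Chebyshev sets, variational convexity*

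## 1 Introduction

Let $X$ be a real Banach space with norm $\|\cdot\|$, and let $f:X\to(-\infty,\infty]$ be lower semicontinuous (lsc) with $f\not\equiv\infty$. These assumptions are in force throughout. Consider the set-valued mapping

$$\operatorname{prox}^k_f(z)=\operatorname{argmin}_x\{\,f(x)+k(z-x)\}. \tag{1.1}$$

The main case is $k=\frac12\|\cdot\|^2$, but we allow any *kernel*, meaning that

$$k:X\to[0,\infty)\text{ is convex and continuous},\quad k(0)=0,\quad k(w)/\|w\|\to\infty\text{ as }\|w\|\to\infty. \tag{1.2}$$

The norm that measures nonexpansiveness therefore need not be the one that defines the minimization. When $k=\frac12|\cdot|^2$ for the Euclidean norm $|\cdot|$ on $\mathbb R^n$, we write simply $\operatorname{prox}_f$.

A *selection* of (1.1) is a mapping $T:X\to X$ with $T(z)\in\operatorname{prox}^k_f(z)$ for every $z$. Following Bruck [6], $T$ is *firmly nonexpansive* if

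$$\|T(z)-T(z')\|\le\|(1-t)(T(z)-T(z'))+t(z-z')\|\quad\text{for all } z,z' \text{ and } t\in(0,1]. \tag{1.3}$$

In Hilbert space this is the usual notion. The case $t=1$ alone is nonexpansiveness.

By Moreau [14], $\operatorname{prox}_f$ is single-valued and firmly nonexpansive when $f$ is convex. That fact depends heavily on the inner product. In dimension three or more, even the radial projection onto the unit ball is nonexpansive only for inner product norms [9]. The converse is due to Rockafellar [18, Theorem 1]: if $\operatorname{prox}_f$ is firmly nonexpansive, then $f$ is convex. His proof also rests on the inner product, which converts firm nonexpansiveness into monotonicity of subgradients. No such conversion is available for other norms. We ask for which norms the converse survives anyway.

The answer involves only first-order smoothness. In any Banach space, firmly nonexpansive selections force convexity exactly when $k$ is Gâteaux differentiable (Theorem 1). If the whole prox mapping is required to be single-valued and firmly nonexpansive, as in [18], the exact condition in $\mathbb R^n$ is weaker. For $k=\frac12\|\cdot\|^2$, it is that every exposed point of the unit ball be smooth (Theorem 2). We then examine whether firmness is needed (Theorem 3 and Example 1) and give a local version in $\mathbb R^n$ (Theorem 4).

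The closest earlier extension of [18] is by Luo, Wang and Yang [13]. For the quadratic kernel of an inner product, they showed that nonexpansiveness is enough, and they characterized Lipschitz prox mappings by weak or strong convexity; see also Gribonval and Nikolova [10]. Mappings of the form (1.1) are studied as anisotropic prox mappings in [8, 11]. Wang and Themelis [20] treat Bregman prox mappings, with notions of firm nonexpansiveness adapted to the kernel, whereas our hypothesis is the metric one in (1.3). Ohta and Sturm [15] showed that convex functions on a normed space need not have nonexpansive gradient flows. Our method also gives the opposite implication for such flows, as explained at the end.

For an indicator function $f=\delta_C$ and $k=\frac12\|\cdot\|^2$, the mapping (1.1) is the metric projection onto $C$. Its nonexpansiveness was related to convexity by Phelps [16]. The condition on exposed points was found by Berdyshev [3] and Brøndsted [4] to characterize the convexity of Chebyshev sets in dimension three, and by Brown [5] in dimension four. Already in $\mathbb R^3$ it is strictly weaker than smoothness. We borrow from that theory the plan of first proving a "sun" property and then using smoothness to obtain supporting hyperplanes; see [1]. For functions, however, single-valuedness supplies no sun property, as $f=-\frac14|\cdot|^2$ shows. It has to be extracted from nonexpansiveness.

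## 2 Basic inequalities and resolvent properties

The symbol $\partial$ always refers to subgradients in the sense of convex analysis. For $s\neq0$ put

$$\Delta_sk(d;u)=\frac{k(d+su)-k(d)}{s}.$$

By convexity this is nondecreasing in $s\in\mathbb R\setminus\{0\}$. Its limit as $s\downarrow0$ is $k'(d;u)=\max\{\langle y,u\rangle\mid y\in\partial k(d)\}$, and its limit as $s\uparrow0$ is $-k'(d;-u)$.

Having $x\in\operatorname{prox}^k_f(x+d)$ means that $f(x)$ is finite and

$$f(x')\ge f(x)+\Delta_{-1}k(d;x'-x)\quad\text{for all }x'. \tag{2.1}$$

The key observation is that a Lipschitz bound, even at a single point, raises the index $-1$.

**Proposition 1** (improvement of the prox inequality). *Let $T$ be a selection of $\operatorname{prox}^k_f$. Fix $z$, and let $x=T(z)$ and $d=z-x$. Suppose for some $L>0$ that $\|T(z')-x\|\le L\|z'-z\|$ for all $z'$, and let $\sigma=L^{-1}-1$. If $L\ne1$, then*

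$$f(x')\ge f(x)+\Delta_\sigma k(d;x'-x)\quad\text{for all }x'. \tag{2.2}$$

*If $L=1$, then*

$$f(x')\ge f(x)-k'(d;x-x')\quad\text{for all }x'. \tag{2.3}$$

**Proof.** Fix $x'\in\operatorname{dom}f$ and a nonzero $s\in(-1,\sigma)$. Starting from $x^0=x'$, define

$$w^\nu=d+s(x^\nu-x),\qquad x^{\nu+1}=T(x^\nu+w^\nu). \tag{2.4}$$

Since $x^\nu+w^\nu=z+(1+s)(x^\nu-x)$, we have

$$\|x^{\nu+1}-x\|\le L(1+s)\|x^\nu-x\|,$$

where $L(1+s)<1$. Hence $x^\nu\to x$ and $w^\nu\to d$.

Let $u^\nu=x^{\nu+1}-x^\nu$, so that $w^{\nu+1}=w^\nu+su^\nu$. Comparing $x^{\nu+1}$ with $x^\nu$ in the minimization at $x^\nu+w^\nu$, we get

$$f(x^{\nu+1})-f(x^\nu)\le k(w^\nu)-k(w^\nu-u^\nu)=\Delta_{-1}k(w^\nu;u^\nu)\le\Delta_sk(w^\nu;u^\nu)=\frac{k(w^{\nu+1})-k(w^\nu)}{s}.$$

These inequalities telescope. Because $f$ is lsc and $k$ is continuous, they give in the limit

$$f(x)-f(x')\le\frac{k(d)-k(w^0)}{s}=-\Delta_sk(d;x'-x).$$

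Now let $s\uparrow\sigma$. □

Inequalities like (2.2) define the anisotropic strong and weak convexity of [12]. The estimate is sharp for every kernel. Indeed, if $f(x)=k(\sigma x)/\sigma$, then (2.2) holds with equality for $x=Lz$ and $d=\sigma x$, and $T=LI$ is a selection by (2.1). For indicator functions and $k=\frac12\|\cdot\|^2$, (2.3) is the Kolmogorov criterion for a sun [1].

With a selection $T$ we associate the set-valued mapping $A=T^{-1}-I$. Thus

$$d\in A(x)\iff T(x+d)=x.$$

The graph of $A$ is closed when $T$ is continuous. For nonexpansive $T$, Proposition 1 says that (2.3) holds at every $(x,d)\in\operatorname{gph}A$. In particular,

$$d\in A(x),\ \ \partial k(d)=\{y\}\quad\Longrightarrow\quad f(x')\ge f(x)+\langle y,x'-x\rangle\ \text{ for all }x'. \tag{2.5}$$

Firm nonexpansiveness of $T$ translates into *accretivity* of $A$:

$$\|x-x'\|\le\|x-x'+t(d-d')\|\quad\text{for }d\in A(x),\ d'\in A(x'),\ t\in(0,1]. \tag{2.6}$$

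The next fact is standard in the theory of accretive mappings, cf. [7]. We include its short proof.

**Proposition 2** (smaller resolvent parameters). *If $T:X\to X$ is firmly nonexpansive, then for every $\lambda\in(0,1]$ and $a\in X$ there exists $(x,d)\in\operatorname{gph}A$ with $x+\lambda d=a$.*

**Proof.** This is true for $\lambda=1$. Suppose it is true for some $\mu\in(0,1]$. By (2.6), $J_\mu=(I+\mu A)^{-1}$ is then single-valued and nonexpansive on $X$. For $\lambda\in(\mu/2,\mu)$, the mapping

$$x\mapsto J_\mu\big((\mu/\lambda)a+(1-\mu/\lambda)x\big)$$

is a strict contraction. Its fixed point satisfies $(a-x)/\lambda\in A(x)$. Repeating this step reaches every $\lambda\in(0,1]$. □

All of our necessity claims come from one construction. It is modeled on the classical use of a corner of the unit ball to build a nonconvex Chebyshev set.

**Proposition 3** (nonconvexity concealed by a corner). *Suppose $p\pm2q\in\partial k(d)$ with $q\neq0$. The function*

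$$f(x)=\langle p,x\rangle+\sin\langle q,x\rangle$$

*is not convex, yet the firmly nonexpansive mapping $T(z)=z-d$ is a selection of $\operatorname{prox}^k_f$. If $d$ is the only minimizer of $k-\langle p,\cdot\rangle$, then $\operatorname{prox}^k_f=T$.*

**Proof.** Nonconvexity is clear, and a translation satisfies (1.3) with equality. Let

$$D(u)=k(d-u)-k(d)+\langle p,u\rangle.$$

The two subgradient inequalities give $D(u)\ge2|\langle q,u\rangle|$. Consequently, for all $x$ and $u$,

$$[f(x+u)+k(d-u)]-[f(x)+k(d)]\ \ge\ D(u)-|\langle q,u\rangle|\ \ge\ \tfrac12D(u)\ \ge\ 0.$$

Thus $x\in\operatorname{prox}^k_f(x+d)$. Under the last assumption, $D(u)>0$ for $u\ne0$, so the minimizer is unique. □

To prove convexity we will compare $f$ with $h=f^{**}$, the supremum of its continuous affine minorants. The conclusion of (2.5) implies that $h$ is proper, $f(x)=h(x)$ and $y\in\partial h(x)$.

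By the Brøndsted–Rockafellar theorem [21, Section 3.1], each $x\in\operatorname{dom}h$ is then a limit of points $x^\nu\in\operatorname{dom}\partial h$ with $h(x^\nu)\to h(x)$. Since $f$ is lsc and $f\ge h$, it follows for proper $h$ that

$$f=h\text{ on }\operatorname{dom}\partial h\quad\Longrightarrow\quad f=h\text{ on }X. \tag{2.7}$$

## 3 Main results

We begin with selections, for which no restriction on the Banach space is needed.

**Theorem 1** (characterization for selections). *For a kernel $k$ on a Banach space $X$, the following are equivalent:*

(a) *$k$ is Gâteaux differentiable everywhere;*

(b) *every $f$ for which $\operatorname{prox}^k_f$ has a firmly nonexpansive selection is convex.*

*For $k=\frac12\|\cdot\|^2$, property* (b) *therefore characterizes the smooth Banach spaces.*

**Proof.** If (a) fails, some $\partial k(d)$ has more than one element, and Proposition 3 refutes (b).

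Suppose that (a) holds and $T$ is a firmly nonexpansive selection. Then (2.5) applies at every point of $\operatorname{gph}A$, so $h=f^{**}$ is proper. It is enough to show that $f(a)\le h(a)$ for each $a\in\operatorname{dom}h$.

For $\lambda\in(0,1]$, Proposition 2 provides $d_\lambda\in A(x_\lambda)$ with $x_\lambda+\lambda d_\lambda=a$. The affine minorant in (2.5), together with $k(0)=0$, gives

$$h(a)\ \ge\ f(x_\lambda)+\lambda\langle\nabla k(d_\lambda),d_\lambda\rangle\ \ge\ f(x_\lambda)+\lambda k(d_\lambda). \tag{3.1}$$

Choose $\alpha,\beta\ge0$ with $f\ge-\alpha-\beta\|\cdot-a\|$. For each $M>\beta$, (1.2) supplies $c_M$ with $k\ge M\|\cdot\|-c_M$. Then (3.1) yields

$$(M-\beta)\|x_\lambda-a\|\le h(a)+\alpha+\lambda c_M.$$

Letting $\lambda\downarrow0$ and then $M\to\infty$, we see that $x_\lambda\to a$. Since $k\ge0$, (3.1) and lower semicontinuity give $f(a)\le h(a)$. □

When $k$ is strictly convex, the prox mapping in Proposition 3 is single-valued. For such kernels, Theorem 1 thus remains true if (b) is restricted to single-valued prox mappings. Without strict convexity, that restriction changes the answer.

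Call $d$ *exposed for $k$* if it is the only minimizer of $k-\langle y,\cdot\rangle$ for some $y$. For $k=\frac12\|\cdot\|^2$ and $y\neq0$, the minimizers form a positive multiple of the face of the unit ball exposed by $y$. Hence $d\ne0$ is exposed for $k$ exactly when $d/\|d\|$ is an exposed point of the ball. Likewise, $k$ is differentiable at $d\neq0$ exactly when the ball has only one supporting hyperplane at $d/\|d\|$. At $0$ this kernel is always differentiable.

**Theorem 2** (characterization for single-valued prox mappings). *Let $X=\mathbb R^n$ with any norm. For a kernel $k$, the following are equivalent:*

(a) *$k$ is differentiable at every point that is exposed for $k$;*

(b) *every $f$ for which $\operatorname{prox}^k_f$ is single-valued and firmly nonexpansive on $X$ is convex.*

*For $k=\frac12\|\cdot\|^2$, property* (b) *therefore holds if and only if every exposed point of the unit ball is a smooth point.*

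**Proof.** We first note that

$$p\in\operatorname{ri}\partial k(d),\ \ p\in\partial k(w)\quad\Longrightarrow\quad\partial k(d)\subset\partial k(w). \tag{3.2}$$

Indeed, the affine function $y\mapsto k(w)-k(d)-\langle y,w-d\rangle$ is nonnegative on $\partial k(d)$ and vanishes at the relative interior point $p$. It therefore vanishes on all of $\partial k(d)$, which gives the inclusion.

Suppose (a) fails at an exposed point $d$. Take $p\in\operatorname{ri}\partial k(d)$ and $q\neq0$ with $p\pm2q\in\partial k(d)$. By (3.2), any minimizer of $k-\langle p,\cdot\rangle$ also minimizes $k-\langle y,\cdot\rangle$ for a vector $y$ exposing $d$, so it equals $d$. Proposition 3 then refutes (b).

Now assume (a), and let $T=\operatorname{prox}^k_f$ be single-valued and firmly nonexpansive. We must find enough pairs $(x,d)\in\operatorname{gph}A$ with $d$ exposed. The Euclidean prox mapping will serve to locate them.

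By (2.3) at any one point, $f\ge-\alpha-\beta|\cdot|$ for some constants. For every $v\in\mathbb R^n$ we can therefore choose $x(v)\in\operatorname{prox}_f(v)$. Put

$$y(v)=v-x(v),\qquad S(v)=\{\,d\in A(x(v))\mid y(v)\in\partial k(d)\}.$$

*Step 1: $S(v)$ is nonempty.* Write $x=x(v)$ and $y=y(v)$, so that

$$f(x')\ge f(x)+\langle y,x'-x\rangle-\tfrac12|x'-x|^2\quad\text{for all }x'. \tag{3.3}$$

Using this for $|x'-x|\le1$ and the linear lower bound elsewhere, we obtain $\gamma$ such that $f(x')\ge f(x)-\gamma|x'-x|$ for all $x'$.

Let $w$ minimize $k-\langle y,\cdot\rangle$. By Proposition 2 there exist $d_\lambda\in A(x_\lambda)$ with $x_\lambda+\lambda d_\lambda=x+\lambda w$. Applying (2.3) at $(x_\lambda,d_\lambda)$ gives

$$f(x_\lambda)-f(x)\ \le\ \lambda k'(d_\lambda;w-d_\lambda)\ \le\ \lambda[k(w)-k(d_\lambda)]. \tag{3.4}$$

Hence $k(d_\lambda)\le k(w)+\gamma|w-d_\lambda|$. By (1.2) the vectors $d_\lambda$ are bounded, so $x_\lambda\to x$ as $\lambda\downarrow0$. Let $d$ be a cluster point of $d_\lambda$ as $\lambda\downarrow0$. Then $d\in A(x)$, because $\operatorname{gph}A$ is closed. From (3.3) and (3.4) we also have

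$$\langle y,w-d_\lambda\rangle-\tfrac\lambda2|w-d_\lambda|^2\le k(w)-k(d_\lambda).$$

In the limit this says that $d$ minimizes $k-\langle y,\cdot\rangle$. Thus $d\in S(v)$.

*Step 2: $S(v)$ is a singleton for almost every $v$.* The function $\varphi=(f+\frac12|\cdot|^2)^*$ is finite and convex, and $x(v)\in\partial\varphi(v)$. By Alexandrov's theorem in its subgradient form [19, 13.2 and 13.51], for almost every $v$ there is a symmetric matrix $H$ with

$$x(v')=x(v)+H(v'-v)+o(|v'-v|). \tag{3.5}$$

Choose $d(v)\in S(v)$ for every $v$, with no requirement of measurability. Almost every point of an arbitrary subset of $\mathbb R^n$ is a point of outer density one, and such a point can be approached within the set from every direction. Apply this to the sets $\{v\mid d(v)\in O\}$, with $O$ running through a countable base of open sets. A diagonal choice shows that, for almost every $v$ and every $u\in\mathbb R^n$,

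$$\exists\,t^\nu\downarrow0,\ u^\nu\to u\ \text{ such that }\ d(v^\nu)\to d(v)\ \text{ for }v^\nu=v+t^\nu u^\nu. \tag{3.6}$$

Fix $v$ satisfying (3.5) and (3.6). Let $d'\in S(v)$ and $e=d'-d(v)$. Along a sequence as in (3.6), monotonicity of $\partial k$ gives

$$\langle y(v^\nu)-y(v),\,d(v^\nu)-d'\rangle\ge0.$$

Dividing by $t^\nu$ and passing to the limit, we get $\langle(I-H)u,-e\rangle\ge0$. As $u$ is arbitrary and $H$ is symmetric, this forces $He=e$.

Next take $u=e$ in (3.6), and use (2.6) with $t=t^\nu$:

$$\|x(v^\nu)-x(v)\|\le\|x(v^\nu)-x(v)+t^\nu(d(v^\nu)-d')\|.$$

Division by $t^\nu$ leads to $\|He\|\le\|He-e\|=0$. Thus $e=0$, and $S(v)=\{d(v)\}$.

*Step 3: if $S(v)=\{d\}$, then $d$ is exposed for $k$.* Write $x=x(v)$. Take $p\in\operatorname{ri}\partial k(d)$, and let $w$ be any minimizer of $k-\langle p,\cdot\rangle$. By (3.2) we have $y(v)\in\partial k(w)$ and $k'(w;\cdot)\ge k'(d;\cdot)$. Therefore (2.3) implies

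$$f(x')\ \ge\ f(x)-k'(w;x-x')\ \ge\ f(x)+k(w)-k(w+x-x')\quad\text{for all }x'.$$

This says that $x\in\operatorname{prox}^k_f(x+w)$. By single-valuedness, $T(x+w)=x$. Hence $w\in S(v)$ and $w=d$, as claimed.

*Step 4: convexity.* By (a) and the preceding steps, $\partial k(d(v))=\{y(v)\}$ for almost every $v$. From (2.5), the function $h=f^{**}$ is proper, and for these $v$ we have $f(x(v))=h(x(v))$ and $v-x(v)\in\partial h(x(v))$. Consequently

$$f(\operatorname{prox}_h(v))=h(\operatorname{prox}_h(v))$$

on a dense set of $v$. Both $\operatorname{prox}_h$ and $h\circ\operatorname{prox}_h$ are continuous, the latter because the Moreau envelope of $h$ is continuous. Since $f$ is lsc and $f\geq h$, the equation extends to every $v$. The range of $\operatorname{prox}_h$ is $\operatorname{dom}\partial h$, so $f=h$ by (2.7). □

In view of [13], one may ask whether firmness can be omitted from Theorem 1. It can in many spaces, including $L^p$ with $1<p<\infty$ and $k=\frac12\|\cdot\|^2$.

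**Theorem 3** (convexity from plain nonexpansiveness). *Let the kernel $k$ be Gâteaux differentiable. Assume either that $X$ is finite-dimensional, or that $X$ is reflexive and $k$ is strictly convex. If $\operatorname{prox}^k_f$ has a nonexpansive selection, then $f$ is convex.*

**Proof.** Let $T$ be the selection and $h=f^{**}$. By (2.5),

$$f(T(z))=h(T(z))\quad\text{and}\quad\nabla k(z-T(z))\in\partial h(T(z)) \tag{3.7}$$

for every $z$. According to (2.7), it suffices to show that $\operatorname{dom}\partial h$ lies in the range of $T$.

Let $y\in\partial h(x)$ and put

$$K(y)=\operatorname{argmin}\{k-\langle y,\cdot\rangle\}=\{w\mid\nabla k(w)=y\}.$$

Under either assumption, $K(y)$ is a nonempty compact convex set of finite dimension. Under the second it is a singleton.

For $w\in K(y)$, set $x'=T(x+w)$, $w'=x+w-x'$ and $y'=\nabla k(w')$. Monotonicity of $\partial h$ gives

$$\langle y'-y,w'-w\rangle=-\langle y'-y,x'-x\rangle\le0.$$

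Hence $k(w')-k(w)\le\langle y',w'-w\rangle\le\langle y,w'-w\rangle$, which shows that $w'\in K(y)$. The continuous mapping $w\mapsto x+w-T(x+w)$ thus takes $K(y)$ into itself. By Brouwer's theorem it has a fixed point $w$, and then $T(x+w)=x$. □

The additional assumptions cannot simply be dropped.

**Example 1.** *There is a smooth Banach space, isomorphic to a Hilbert space, on which a nonconvex function has a nonexpansive prox selection for $k=\frac12\|\cdot\|^2$.*

**Detail.** Let $E$ be an infinite-dimensional Hilbert space with norm $|\cdot|$. By [2], there is a Lipschitz retraction $r$ of its closed unit ball onto its unit sphere, say with constant $\kappa\ge1$. Define

$$R(u)=\begin{cases}\kappa^{-1}r(u)&\text{if }|u|\le1,\\ u-(1-\kappa^{-1})u/|u|&\text{if }|u|\ge1.\end{cases}$$

The two formulas agree on the sphere. The first is nonexpansive. So is the second, being a convex combination of $I$ and $I-P$, where $P$ is the projection onto the ball. Splitting a segment where it crosses the sphere shows that $R$ is nonexpansive on $E$. Moreover

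$$|R(u)|\ge\kappa^{-1}\quad\text{and}\quad|u-R(u)|\le2\quad\text{for all }u.$$

Let $N$ be the norm on $\mathbb R^2$ whose unit ball is the sum of $[-\frac12,\frac12]\times[-2,2]$ and the Euclidean disk of radius $\frac12$. It is smooth and even in each variable, hence nondecreasing in the absolute value of each. It satisfies $N(t,s)\ge|t|$, and $N(1,s)=1$ for $|s|\le2$.

Give $X=\mathbb R\times E$ the norm $\|(t,u)\|=N(t,|u|)$. This norm is smooth, including at the points $(t,0)$ with $t\ne0$, because $\partial N/\partial s$ vanishes there. Let

$$f(t,u)=\begin{cases}t&\text{if }|u|\ge\kappa^{-1},\\ \infty&\text{otherwise.}\end{cases}$$

Then $f$ is lsc with nonconvex domain. For all $(t',u')$ we have

$$f(t',u')+\tfrac12\|(t-t',u-u')\|^2\ \ge\ t'+\tfrac12(t-t')^2\ \ge\ t-\tfrac12,$$

with equality at $(t',u')=(t-1,R(u))$. Thus $T(t,u)=(t-1,R(u))$ is a selection. It is nonexpansive by the monotonicity of $N$. □

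We turn to the localized mappings of [18], which for a general kernel take the form

$$\operatorname{prox}^{k,B}_f(z)=\operatorname{argmin}_{x\in B}\{f(x)+k(z-x)\},\qquad z\in B.$$

In the Euclidean case we write $\operatorname{prox}^B_f$. Prox-regularity is meant in the sense of [19, 13F], and variational convexity in the sense of [17].

We use the following part of [18, Theorem 3]. If $f$ is prox-bounded and prox-regular at $\bar x$ for $0$, and $\operatorname{prox}^B_f$ is firmly nonexpansive on some open Euclidean ball $B$ centered at $\bar x$, then $f$ is variationally convex at $(\bar x,0)$.

**Theorem 4** (local reduction to the Euclidean case). *Let $X=\mathbb R^n$ with any norm, and let $k$ be a differentiable kernel that vanishes only at $0$. Let $B$ be a neighborhood of $\bar x\in\operatorname{dom}f$. Suppose $\operatorname{prox}^{k,B}_f$ has a nonexpansive selection $T$ on $B$ with $T(\bar x)=\bar x$.*

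*Then there is a proper lsc convex function $h$ such that $\operatorname{prox}^{B'}_f=\operatorname{prox}_h$ on every small enough open Euclidean ball $B'$ centered at $\bar x$. In particular, $\operatorname{prox}^{B'}_f$ is firmly nonexpansive. If $f$ is prox-regular at $\bar x$ for $0$, it is variationally convex at $(\bar x,0)$.*

**Proof.** For $L=1$, the iteration (2.4) evaluates $T$ only within distance $\|x'-x\|$ of $z$. It uses only $x'$ and values of $T$ as comparison points. Thus (2.3) remains valid for the localized mapping, provided that $x'\in B$ and $B$ contains the closed ball of that radius around $z$.

Choose $\rho>0$ such that $B$ contains the closed $\|\cdot\|$-ball of radius $3\rho$ around $\bar x$. Let $U$ be the concentric closed ball of radius $\rho$. Then $T(U)\subset U$, and the proviso is met for all $z,x'\in U$. Hence $h=(f+\delta_U)^{**}$ is proper and satisfies (3.7) for all $z\in U$. In particular $0\in\partial h(\bar x)$.

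By convexity and compactness, there is $c>0$ with $k(w)\ge c\|w\|$ whenever $\|w\|\ge\rho/2$. Every $w\in K(y)$ satisfies $k(w)\le\langle y,w\rangle$, so $\|w\|<\rho/2$ when $y$ is small. There is consequently $\varepsilon>0$ such that $x+K(y)\subset U$ whenever $|x-\bar x|<\varepsilon$ and $|y|<\varepsilon$. The fixed point argument of Theorem 3 now gives

$$y\in\partial h(x),\quad|x-\bar x|<\varepsilon,\quad|y|<\varepsilon\quad\Longrightarrow\quad f(x)=h(x). \tag{3.8}$$

Let $B'\subset U$ be an open Euclidean ball around $\bar x$ of radius at most $\varepsilon$. For $z\in B'$, put $x=\operatorname{prox}_h(z)$. Both $|x-\bar x|$ and $|z-x|$ are at most $|z-\bar x|$, because $\operatorname{prox}_h$ is firmly nonexpansive and fixes $\bar x$. Thus $x\in B'$, and $f(x)=h(x)$ by (3.8). Since $f\ge h$ on $B'$, it follows that $\operatorname{prox}^{B'}_f(z)=\{x\}$.

The last claim comes from the quoted result applied to $f+\delta_U$, which is bounded below and agrees with $f$ near $\bar x$. □

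Differentiability cannot be omitted from Theorem 4, even for indicator functions.

**Example 2.** *For a hexagonal norm on $\mathbb R^2$, there is a smooth curve $C$ through $0$ whose metric projection is single-valued and firmly nonexpansive, although $\delta_C$ is prox-regular and not variationally convex at $(0,0)$.*

**Detail.** Take $\|(a,b)\|=\max\{|a|,\,|b|+\frac12|a|\}$, and let $C$ be the graph of $\theta(a)=\frac14(1-\cos a)$. For $a'\neq a$,

$$\|(a,b)-(a',\theta(a'))\|\ \ge\ |b-\theta(a')|+\tfrac12|a-a'|\ >\ |b-\theta(a)|.$$

The projection is therefore $T(a,b)=(a,\theta(a))$. The left side of (1.3) equals $|a-a'|$, and the vector on the right has first coordinate $a-a'$, so (1.3) holds.

The indicator of a closed $\mathcal C^2$ curve is prox-regular. Variational convexity at $(0,0)$ would make $C$ agree near $0$ with the set of minimizers of a convex function, which it does not. □

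The argument of Proposition 1 also works in continuous time. Let $f$ be $\mathcal C^1$ on $\mathbb R^n$, let the norm be smooth and strictly convex, and take $k=\frac12\|\cdot\|^2$. The gradient flow has velocity $-A$, where now $A=(\nabla k)^{-1}\circ\nabla f$. Condition (2.6) for this $A$ is the 0-skew convexity by which Ohta and Sturm [15] characterize nonexpansive flows. It implies ordinary convexity.

To see this, fix $x$, $x'$, $d=A(x)$ and $s<0$, and solve

$$\dot\xi=w-A(\xi),\qquad w=d+s(\xi-x),\qquad\xi(0)=x'.$$

A local solution exists because $A$ is continuous. By (2.6), the left derivative of $\|\xi-x\|$ is at most $s\|\xi-x\|$. The solution therefore continues for all positive times and converges to $x$. Along it,

$$\frac{d}{dt}\Big[f(\xi)-\frac{k(w)}{s}\Big]=\langle\nabla k(A(\xi))-\nabla k(w),\,w-A(\xi)\rangle\le0.$$

Hence $f(x')\ge f(x)+\Delta_sk(d;x'-x)$. Letting $s\uparrow0$ gives $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle$, so $f$ is convex.
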